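# A Short Convergence Proof for the Combined Homotopy Method in Multiobjective Programming under MFCQ

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a self-contained proof of the convergence theorem of Yao and Song for the combined homotopy interior point method, with its phrase "almost all initial points" corrected. The assumptions are theirs: $C^2$ data, a nonempty bounded strictly feasible set, the Mangasarian-Fromovitz constraint qualification and the normal cone condition. Their case analysis is replaced by the properness of one map. If the equality constraints are absent or affine, a $C^1$ path leads from almost every strictly feasible initial point to the set of Karush-Kuhn-Tucker points. For nonlinear equality constraints we show that this is false, and prove it for Lebesgue almost every point of a neighborhood of the strictly feasible set. The path has nonzero velocity whenever zero is a regular value of the homotopy, which is almost always so for $C^3$ data.

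**Keywords:** Multiobjective Programming; Homotopy Method; KKT Condition; MFCQ; Proper Map

## 1. Introduction

We write $\mathbb R^n_+$ and $\mathbb R^n_{++}$ for the nonnegative and the positive orthant of $\mathbb R^n$. The relations $\leqq$ and $<$ between vectors are componentwise. The problem studied here is

$$\min f(x)\quad \text{s.t. } g(x)\leqq 0,\ h(x)=0, \tag{MOP}$$

where $f,g,h$ are $C^2$ maps from $\mathbb R^n$ to $\mathbb R^p,\mathbb R^m,\mathbb R^s$, with Jacobians $\nabla f,\nabla g,\nabla h$. Put

$$\Omega_1=\{x: g(x)<0\},\qquad \Omega=\{x\in\Omega_1: h(x)=0\},$$

$$\Lambda^{++}=\Big\{\lambda\in\mathbb R^p_{++}:\sum_i\lambda_i=1\Big\},\qquad I(x)=\{j: g_j(x)=0\}.$$

A feasible $x$ is a Karush-Kuhn-Tucker (KKT) point if

$$\nabla f(x)^{\mathrm T}\lambda+\nabla g(x)^{\mathrm T}u+\nabla h(x)^{\mathrm T}v=0,\qquad Ug(x)=0,\qquad h(x)=0 \tag{1}$$

for some $\lambda\in\mathbb R^p_+\setminus\{0\}$, $u\in\mathbb R^m_+$ and $v\in\mathbb R^s$, where $U=\operatorname{diag}(u)$.

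Path following from almost every initial point goes back to Kellogg, Li and Yorke (Ref. [3]) and to Chow, Mallet-Paret and Yorke (Ref. [4]). The combined homotopy interior point method was developed by Lin, Yu and Feng for convex programs (Ref. [5]), and by Lin, Li and Yu under a normal cone condition (Ref. [6]). In 2003, Lin, Zhu and Sheng carried it over to convex multiobjective programs (Ref. [7]). In 2008, Song and Yao (Ref. [2]) treated (MOP). Their homotopy, as given in Ref. [1], is

$$H_{\omega^0}(\omega,\mu)=\begin{bmatrix}(1-\mu)\big(\nabla f(x)^{\mathrm T}\lambda+\nabla g(x)^{\mathrm T}u\big)+\nabla h(x)^{\mathrm T}v+\mu(x-x^0)\\ h(x)\\ Ug(x)-\mu U^0g(x^0)\\ (1-\mu)\big(1-\sum_i\lambda_i\big)e-\mu\big(\lambda^{2/5}-(\lambda^0)^{2/5}\big)\end{bmatrix}. \tag{2}$$

Here $\omega=(x,\lambda,u,v)$, $\omega^0=(x^0,\lambda^0,u^0,0)$, $e=(1,\dots,1)^{\mathrm T}$, and powers are componentwise. Let

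$$Z=\{(\omega,\mu)\in\Omega\times\mathbb R^{p+m}_{++}\times\mathbb R^s\times(0,1]: H_{\omega^0}(\omega,\mu)=0\},\qquad Z_\varepsilon=Z\cap\{\mu\ge\varepsilon\}.$$

The Fréchet normal cone $\hat N_{\overline\Omega}(x)$ consists of the vectors $\xi$ with $\langle\xi,x'-x\rangle\le o(\|x'-x\|)$ as $x'\to x$ in $\overline\Omega$. The assumptions are:

**(A1)** $\Omega$ is nonempty and bounded.

**(A2′)** (MFCQ) At each $x\in\overline\Omega$, the rows of $\nabla h(x)$ are independent, and some $d$ satisfies $\nabla h(x)d=0$ and $\nabla g_j(x)d>0$ for all $j\in I(x)$.

**(A3)** $\big(x+\hat N_{\overline\Omega}(x)\big)\cap\overline\Omega=\{x\}$ for each $x\in\overline\Omega$.

Ref. [2] uses the linear independence constraint qualification (LICQ) in place of (A2′); see also Refs. [8,9] for related results. In 2013, Yao and Song stated the following (Ref. [1], Theorem 2.4).

**Statement 1.1** *Under* (A1), (A2′) *and* (A3), *for almost all $\omega^0\in\Omega\times\Lambda^{++}\times\mathbb R^m_{++}\times\{0\}$, there is a smooth curve in $Z$ issuing from $(\omega^0,1)$ whose limit set at $\mu=0$ is nonempty and consists of solutions of* (1).

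The last factor is printed there as $\mathbb R^s$, but $(\omega^0,1)\in Z$ forces $v^0=0$. The substance of Ref. [1] is the boundedness of the curve, obtained through four levels of nested cases. For the other steps it refers to Ref. [2].

Our aim is a simpler proof. MFCQ makes the map $G$ in (3) proper, and (A3) says that $(x^0,0)$ has a single preimage under it. The homotopy equation gives $G=(x^0,0)+O(1-\mu)$, and boundedness follows at once. Moreover, $\lambda$ is constant on $Z$, and the sets $Z$ are the level sets of one explicit map, so no parametric transversality theorem is needed.

Properness is proved by the compactness argument familiar from Gauvin's theorem on bounded multipliers (Ref. [10]). The scaled multiplier $(1-\mu)u$ already occurs in the last cases of Ref. [1], and following a level set is the idea of Ref. [3].

Two phrases in Statement 1.1 need care.

*"Almost all."* If $s>0$, then $\Omega$ is Lebesgue null in $\mathbb R^n$, while the usual transversality argument varies $x^0$ in all directions of $\mathbb R^n$ (see the proof of Lemma 5 in Ref. [9]). With Lebesgue measure the statement is then vacuous. With surface measure it is **false**, even under LICQ (Example 2.6). We prove it as it stands when $h$ is absent or affine. For general $h$ we prove it for Lebesgue almost all $x^0$ in an open set containing $\Omega$, with the curve starting from the unique zero at $\mu=1$. We also prove it for every $\omega^0$ in Statement 1.1 for which $0$ is a regular value of $H_{\omega^0}$.

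*"Smooth curve."* We mean an injective $C^1$ path on a half-open interval, and call it *regular* if it is an embedding with nonzero velocity. Our curve is regular whenever $0$ is a regular value. Sard's theorem makes this generic for $C^3$ data. For $C^2$ data, however, (2) is only $C^1$ and Sard's theorem does not apply (Ref. [11]). We then use the coarea formula, as in the study of level sets by Alberti, Bianchini and Crippa (Ref. [12]), and do not claim that the velocity never vanishes.

Section 2 contains the proof, followed by the counterexample.

## 2. Main Results

Throughout, $f,g,h$ are $C^2$ and (A1), (A2′), (A3) hold. In particular, $\Omega$ is a $C^2$ manifold of dimension $n-s$. On $\overline\Omega\times\mathbb R^m_+\times\mathbb R^s$ define

$$G(x,y,v)=\big(x+\nabla g(x)^{\mathrm T}y+\nabla h(x)^{\mathrm T}v,\ \ y^{\mathrm T}g(x)\big). \tag{3}$$

**Lemma 2.1** *Preimages of bounded sets under $G$ are bounded. Consequently, if $G(x^k,y^k,v^k)$ tends to a point with exactly one preimage, then $(x^k,y^k,v^k)$ tends to that preimage.*

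**Proof:** Suppose $G(x,y,v)=(x,0)$. Then $y_j=0$ for $j\notin I(x)$, and $\nabla g(x)^{\mathrm T}y+\nabla h(x)^{\mathrm T}v=0$. The inner product with the vector $d$ of (A2′) gives $y=0$, and then $v=0$. So $\|G(x,y,v)-(x,0)\|$ has a positive minimum $c$ on the compact set where $\|(y,v)\|=1$. By homogeneity,

$$\|G(x,y,v)-(x,0)\|\ge c\,\|(y,v)\|$$

everywhere. This proves the first assertion. The second follows by taking cluster points. ∎

Let $E:\Omega\times\mathbb R^s\to\mathbb R^n$ be given by $E(x,v)=x+\nabla h(x)^{\mathrm T}v$.

**Lemma 2.2** *For $a\in\Omega$ we have $G^{-1}(a,0)=\{(a,0,0)\}$. Moreover, there is an open set $W\subset\mathbb R^n$ with $\Omega\subset W\subset\Omega_1$ such that, for each $a\in W$, the set $G^{-1}(a,0)$ is a single point $(x,0,v)$, with $x\in\Omega$ and $DE(x,v)$ invertible.*

**Proof:** Let $a\in\Omega$ and $G(x,y,v)=(a,0)$. The function $y^{\mathrm T}g+v^{\mathrm T}h$ is nonpositive on $\overline\Omega$ and zero at $x$. Hence its gradient at $x$, which is $a-x$, lies in $\hat N_{\overline\Omega}(x)$. By (A3), $x=a$. Then $g(x)<0$ gives $y=0$, and so $v=0$.

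The derivative $DE(a,0):(\xi,\eta)\mapsto\xi+\nabla h(a)^{\mathrm T}\eta$ is invertible on $\ker\nabla h(a)\times\mathbb R^s$. So $E$ maps a neighborhood $V$ of $(a,0)$ diffeomorphically onto a neighborhood of $a$. By Lemma 2.1, for $a'$ near $a$ all points of $G^{-1}(a',0)$ are near $(a,0,0)$. They therefore satisfy $g(x)<0$, $y=0$ and $(x,v)\in V$, and there is exactly one such point. Let $W$ be the union of small open balls in $\Omega_1$ around the points $a\in\Omega$. ∎

Put $\mathcal P=W\times\Lambda^{++}\times\mathbb R^m_{++}\times\{0\}$, with the product of the Lebesgue measures on $W$, on the simplex and on $\mathbb R^m_{++}$. If $s=0$, then $W=\Omega$.

**Theorem 2.3** (*Boundedness*) *Let $\omega^0\in\mathcal P$. Then $\lambda=\lambda^0$ on $Z$, the whole set $Z$ is bounded, and $Z_\varepsilon$ is compact for every $\varepsilon>0$. Exactly one point $(\bar\omega,1)$ of $Z$ has $\mu=1$, and $\bar\omega=\omega^0$ if $x^0\in\Omega$.*

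**Proof:** On $Z$, the inner product of the last block of (2) with $\lambda^0-\lambda$ gives

$$(1-\mu)\Big(1-\sum_i\lambda_i\Big)^2+\mu\sum_i\big(\lambda_i^{2/5}-(\lambda_i^0)^{2/5}\big)(\lambda_i-\lambda_i^0)=0.$$

All terms are nonnegative, so $\lambda=\lambda^0$. The third and first blocks give

$$u_j=\mu\,u_j^0\,g_j(x^0)/g_j(x), \tag{4}$$

$$G\big(x,(1-\mu)u,v\big)=(x^0,0)+(1-\mu)\big(x-x^0-\nabla f(x)^{\mathrm T}\lambda^0,\ \mu\,g(x^0)^{\mathrm T}u^0\big). \tag{5}$$

At $\mu=1$, Lemma 2.2 and (4) show that there is exactly one zero $\bar\omega=(\bar x,\lambda^0,\bar u,\bar v)$. It has $\bar x\in\Omega$, and it equals $\omega^0$ if $x^0\in\Omega$.

By (A1), the right side of (5) is $(x^0,0)+O(1-\mu)$. By Lemma 2.1, $(x,(1-\mu)u,v)$ is bounded on $Z$, so $u$ is bounded away from $\mu=1$. By the same lemma, $x\to\bar x$ as $\mu\to1$ in $Z$, so (4) bounds $u$ near $\mu=1$. Thus $Z$ is bounded.

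Finally, a limit point of $Z_\varepsilon$ satisfies $u_jg_j(x)=\mu u_j^0g_j(x^0)<0$ for all $j$. It therefore has $u>0$ and $g(x)<0$, and belongs to $Z_\varepsilon$. ∎

We next solve the homotopy equation for the initial data. The manifolds

$$M=\Omega\times\Lambda^{++}\times\mathbb R^m_{++}\times\mathbb R^s\times(0,1],\qquad Y=\mathbb R^n\times\Lambda^{++}\times\mathbb R^m$$

satisfy $\dim M=\dim Y+1$. Define a $C^1$ map $\Psi:M\to Y$, independent of $\omega^0$, by

$$\Psi(\omega,\mu)=\Big(x+\frac{(1-\mu)\big(\nabla f(x)^{\mathrm T}\lambda+\nabla g(x)^{\mathrm T}u\big)+\nabla h(x)^{\mathrm T}v}{\mu},\ \ \lambda,\ \ \frac{Ug(x)}{\mu}\Big).$$

The map $\omega^0\mapsto\theta^0=(x^0,\lambda^0,U^0g(x^0))$ is a diffeomorphism of $\mathcal P$ onto an open subset of $Y$. So a property of almost all $\theta^0$ holds for almost all $\omega^0$.

**Lemma 2.4** *For $\omega^0\in\mathcal P$ we have $Z=\Psi^{-1}(\theta^0)$, and $H_{\omega^0}$ and $\Psi$ have the same critical points in $Z$. The matrix $D_\omega H_{\omega^0}(\bar\omega,1)$ is invertible.*

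**Proof:** The first and third blocks of (2) are $\mu$ times the corresponding components of $\Psi-\theta^0$. Since $\lambda=\lambda^0$ on $Z$, this gives $Z=\Psi^{-1}(\theta^0)$.

On $Z$, the last block of (2) has zero derivative in $\mu$ and negative definite derivative in $\lambda$. So vectors in $\ker DH_{\omega^0}$ have zero $\lambda$-component, and by the second block they are tangent to $M$. Hence $\ker DH_{\omega^0}=\ker D\Psi$. Each map is regular exactly where this kernel is a line.

Finally, $\Psi(\omega,1)=(E(x,v),\lambda,Ug(x))$ has invertible derivative at $\bar\omega$ by Lemma 2.2. So at $(\bar\omega,1)$ the common kernel contains no nonzero vector with zero $\mu$-component. ∎

We use the following classical facts, where length means one-dimensional Hausdorff measure $\mathcal H^1$. For $C^3$ data only (F1) is needed.

**(F1)** If $\Psi$ is $C^2$, almost every value is regular (Sard). A connected one-dimensional $C^1$ manifold with exactly one boundary point is diffeomorphic to $[0,1)$. See Ref. [13].

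**(F2)** If $\Psi$ is $C^1$, then in almost every level set the compact subsets have finite length and the critical points have length zero. This is the coarea formula (Ref. [14], 3.2.11), applied in charts to compact sets and to the critical set.

**(F3)** Let $O\subset\mathbb R^k$ be open, and let $H:O\times[\varepsilon,1]\to\mathbb R^k$ be $C^1$ with compact zero set. If $H(\cdot,1)$ has exactly one zero and its Jacobian there is invertible, then a connected set of zeros joins that zero to $O\times\{\varepsilon\}$ (Leray-Schauder, Ref. [15]).

**(F4)** Any two points of a compact connected subset of $\mathbb R^k$ of finite length are joined in it by an injective rectifiable path (Ref. [16], Chapter 3).

**Theorem 2.5** (*Convergence of the method*) *Let $f,g,h$ be $C^2$ and let* (A1), (A2′), (A3) *hold. For almost all $\omega^0\in\mathcal P$, the set $Z$ contains a bounded smooth curve $\Gamma_{\omega^0}$ which starts from $(\bar\omega,1)$ and along which $\mu\to0$. Here $\bar\omega=\omega^0$ if $x^0\in\Omega$. The limit set $T\times\{0\}$ of the curve is nonempty, and every point of $T$ solves* (1). *Moreover:*

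(a) *The conclusion holds, with a regular curve, for every $\omega^0\in\mathcal P$ such that $0$ is a regular value of $H_{\omega^0}$. If $f,g,h$ are $C^3$, almost all $\omega^0$ have this property.*

(b) *If $h$ is absent or affine, both "almost all" assertions hold with $W$ replaced by $\Omega$, equipped with surface measure.*

**Proof:** By Theorem 2.3, any curve in $Z$ along which $\mu\to0$ is bounded and has a nonempty limit set. Its limit points have $x\in\overline\Omega$, $\lambda=\lambda^0$ and $u\geqq0$, and letting $\mu\to0$ in (2) gives (1). So we only have to produce the curve.

1\) *Proof of* (a). If $0$ is a regular value, the implicit function theorem and Lemma 2.4 show that $Z$ is a one-dimensional manifold whose only boundary point is $(\bar\omega,1)$. By (F1), the component $\Gamma_{\omega^0}$ of this point is diffeomorphic to $[0,1)$. Each $\Gamma_{\omega^0}\cap Z_\varepsilon$ is compact, so $\mu\to0$ along it. For $C^3$ data $\Psi$ is $C^2$, and (F1) with Lemma 2.4 gives regularity for almost all $\omega^0$.

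2\) *Data of class $C^2$.* Take any $\omega^0$ for which $Z=\Psi^{-1}(\theta^0)$ is as in (F2). Let $C$ be the component of $(\bar\omega,1)$ in $Z$. By (F3) with $O=\Omega_1\times\mathbb R^{p+m}_{++}\times\mathbb R^s$, we have $\inf_C\mu=0$.

Each $Z_\varepsilon$ has finite length, so there is a continuous increasing function $\sigma>0$ on $(0,1]$ with $\int_Z\sigma(\mu)\,d\mathcal H^1<\infty$. The map

$$\Phi(\omega,\mu)=\Big(\int_0^\mu\sigma\Big)\,(\omega,1)$$

is a $C^1$ embedding for $0<\mu\le1$ and collapses $\mu=0$ to the origin. On the bounded set $Z$ it satisfies $\|D\Phi\|=O(\sigma(\mu))$. Thus $\Phi(C)\cup\{0\}$ is compact, connected and of finite length. Join $\Phi(\bar\omega,1)$ to $0$ in it by (F4), and pull the path back. We obtain an injective path $\gamma:[0,\ell)\to Z$ from $(\bar\omega,1)$, parametrized by arc length ($\ell\le\infty$), along which $\mu\to0$.

The set $B$ of times at which $\gamma$ is at a critical point is closed, and it is null by (F2). Off $B$, the set $Z$ is locally a regular curve, so $\gamma$ is $C^1$ there. It remains to slow down at $B$. For $\delta_k\downarrow0$ fast enough, the function

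$$w(t)=1+\sum_k\max\{0,\ 1-\operatorname{dist}(t,B)/\delta_k\}$$

is locally integrable. It is continuous into $[1,\infty]$ and infinite exactly on $B$. Hence the inverse $\tau$ of $t\mapsto\int_0^tw$ is $C^1$, with $\tau'=1/(w\circ\tau)$. Since $\gamma$ is 1-Lipschitz, $\gamma\circ\tau$ is differentiable everywhere, with continuous speed $\tau'$ that vanishes on $\tau^{-1}(B)$. So $\gamma\circ\tau$ is $C^1$, and it is the required curve.

3\) *Proof of* (b). If $\nabla h$ is constant, the diffeomorphism $v\mapsto v+\mu\eta$ of $M$ adds the constant $(\nabla h^{\mathrm T}\eta,0,0)$ to $\Psi$. So the null sets of exceptional values in (F1) and (F2) are invariant under all translations normal to $\{h=0\}$. By Fubini's theorem, their traces on $\{h(x^0)=0\}$ are null for surface measure. ∎

We finally show that (b) fails for nonlinear $h$. The idea is to give $\Omega$ two flat pieces in orthogonal planes. Moving $x^0$ in one piece then cannot perturb away a $\sin(1/t)$ singularity of $Z$ over the other.

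**Example 2.6** *There are $C^\infty$ data satisfying* (A1), LICQ *and* (A3), *and a nonempty relatively open set of points $x^0\in\Omega$, such that for all $\lambda^0,u^0$ no continuous path in $Z$ from $(\omega^0,1)$ accumulates at a solution of* (1).

**Proof:** *The constraints.* Take $\phi\in C^\infty(\mathbb R)$ with $|\phi'|\le1$ and $\phi(t)=|t|$ for $|t|\ge1$. For $x\in\mathbb R^4$ write $z=(x_1,x_2)$, and let

$$g(x)=\|z\|^2-64,\qquad h(x)=\big(x_3-\phi(x_1),\ x_4-\phi(x_2)\big).$$

Then $\pi(z)=(z_1,z_2,\phi(z_1),\phi(z_2))$ maps the disc $\|z\|\le8$ onto $\overline\Omega$. Conditions (A1) and LICQ are clear.

For $z\ne z'$ in the disc, let $m_i$ be the mean of $\phi'$ between $z_i$ and $z_i'$. Then

$$\big\langle\pi(z')-\pi(z),\ D\pi(z)(z'-z)\big\rangle=\sum_i(z_i'-z_i)^2\big(1+m_i\phi'(z_i)\big)>0,$$

because $|m_i|=1$ forces $\phi'(z_i)=m_i$. The vector $D\pi(z)(z'-z)$ is the initial velocity of a path in $\overline\Omega$. So $\pi(z')-\pi(z)$ is not normal at $\pi(z)$, and (A3) holds.

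*The objective.* Choose a $C^\infty$ function $\rho:\mathbb R\to[0,1]$ that equals $1$ for $r\le6$ and is positive exactly for $r<7$. Choose a $C^\infty$ function $\kappa$ with $\kappa=0$ for $r\le5$ and $\kappa'>0$ for $r>5$. Put

$$A(r)=\rho(r)\Big(1,\ 1+\frac{1-\rho(r)}2\sin\frac1{7-r}\Big)\ \ (r<7),\qquad A(r)=0\ \ (r\ge7).$$

Since $\rho$ is flat at $7$, the map $A$ is $C^\infty$. For $r<7$ it has positive entries, and $A/\|A\|$ has no limit as $r\uparrow7$. Let every $f_i(x)$ equal

$$F(z)=-\langle A(\|z\|),z\rangle-K\kappa(\|z\|).$$

Then $\nabla F=-(1,1)$ for $\|z\|\le5$. For $z\geqq0$, the radial derivative of $F$ is negative when $5\le\|z\|\le6$. Fix $K>0$ so large that this also holds when $6\le\|z\|\le7$. Then $\nabla F\ne0$ and $g<0$ over the closure of

$$S=\{\|z\|\le5\}\cup\{rA(r)/\|A(r)\|:5\le r<7\}.$$

So no KKT point has $z\in\overline S$.

*The zero set.* Let $x^0=\pi(b)$ with $b\in(-2,-1)^2$. Multiplying the first block of (2) by $D\pi(z)^{\mathrm T}$ gives, on $Z$,

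$$(1-\mu)\big(\nabla F(z)+2uz\big)+\mu q=0,\qquad q_i=z_i-b_i+\phi'(z_i)\big(\phi(z_i)-\phi(b_i)\big). \tag{6}$$

Here $q_i$ lies between $0$ and $2(z_i-b_i)$, and $q_i=2z_i$ if $z_i\ge1$. Also $\mu<1$ unless $z=b$, by Theorem 2.3. Let $Q=\{z: z_1,z_2>1,\ \|z\|<7\}$. Points of $Z$ have two properties.

1\) If $z\in Q$, then $z\in S$. Indeed, $q=2z$, so (6) makes $\nabla F(z)$ a multiple of $z$. Hence $A(\|z\|)$ is a multiple of $z$, necessarily a positive one.

2\) If $\|z\|=5$, then $z\in Q$. Here (6) reads $2(1-\mu)uz_i+\mu q_i=1-\mu$ for $i=1,2$. This excludes $z_i\le-3$, so one coordinate, say $z_2$, is at least $3$. If $z_1\le1$, then $z_1<z_2$ and $q_1<6\le q_2$, and the two equations contradict each other.

Thus, on $Z$, the condition $z\in S$ is equivalent to the open condition "$\|z\|<5$ or $z\in Q$". If a path in $Z$ from $(\omega^0,1)$ left $S$, there would be a first time $t_1$ with $z(t_1)\notin S$, and then $\|z(t_1)\|=7$. Continuity and the intermediate value theorem would give $A(r)/\|A(r)\|\to z(t_1)/7$ as $r\uparrow7$, which is impossible. So the path stays over $S$ and cannot accumulate at a KKT point. ∎

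Thus, with nonlinear equality constraints, a random strictly feasible initial point may fail with positive probability. By Theorem 2.5, drawing $x^0$ from the open set $W$ instead restores convergence with probability one, with no change to the homotopy (2) or to the assumptions.
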